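\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\vs}{\bm s}
\newcommand{\va}{\bm a}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\hQ}{\widehat Q}
\newcommand{\app}{\varepsilon_{\mathrm{app}}}
\DeclareMathOperator{\avg}{avg}

\title{Value Decomposition from a Replay Buffer Attains\\ the Single-Agent Exponent at Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

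\begin{document}
\maketitle

\begin{abstract}
Value decomposition represents the critic of a cooperative team as a sum of local critics. Suppose that the optimal Q-function has this form, while the rewards and transitions couple the $N$ agents arbitrarily. For such games, Dou, Kuba and Yang (2022) obtained a sup-norm guarantee with sample complexity $\epsilon^{-(2d+4)}$, where $d$ is the dimension of one agent's state. It requires a product sampling distribution and a discount factor $\gamma\ll 1/N^2$. In this paper, we replace the product condition with a one-step inequality that holds, whatever the dynamics, for a replay buffer filled with exploratory episodes. We prove that $\epsilon^{-(d+2)-o(1)}$ independent transitions then suffice for every $\gamma<1$ and every $N$. For local critics of H\"older smoothness $\beta$, the exponent is $2+d/\beta$. We assume neither Bellman completeness nor any regularity of the transition kernel. A lower bound shows that these exponents are optimal, and that a constant exponential in the number of agents is unavoidable for large discount factors.
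\end{abstract}

\section{Introduction}

Fitted Q-iteration learns a critic by regressing on its own Bellman targets. Its classical analysis requires the function class to be nearly closed under the Bellman operator \citep{munos2008}. In cooperative multi-agent reinforcement learning (MARL), the class is chosen so that each agent can act on its own state \citep{sunehag2018,rashid2018}, and the simplest choice is a sum of local critics. This class is rarely closed under the Bellman operator, and the iteration can then diverge \citep{wang2021}.

\citet{dou2022} analyzed multi-agent fitted Q-iteration (MA-FQI) in \emph{non-decomposable} games, where only the optimal Q-function $Q^*$ is assumed to be a sum. With two-layer ReLU critics of width $M$ and $n$ samples per iteration, their Main Theorem 2 bounds the sup-norm loss of the learned policy by a multiple of $(M^{-1}+n^{-1/2})^{1/(d+2)}$, plus a term that vanishes with the number of iterations. It requires $\gamma\ll1/N^2$, so a large team must be almost myopic. They leave the reduction of the sample complexity to future work.

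Other guarantees for decomposed critics ask more of the game. \citet{zhan2024} assume decoupled transitions, and \citet{tkachuk2023} assume a simulator and an additive linear Q-function for every policy. \citet{chen2022} and \citet{zhao2026} study nonparametric and sparse additive models for evaluating a fixed policy. If the decomposition is ignored, nearest-neighbor Q-learning on the joint state takes about $\epsilon^{-(Nd+2)}$ samples, given Lipschitz transition densities \citep{zhao2023}. The closest general result is the tournament of \citet{xie2021}. It needs only $Q^*\in\cF$ and controls the expected return with about $\epsilon^{-4}\log|\cF|$ samples. However, it requires the transition law from \emph{every} state-action pair to have a bounded density with respect to the data, which excludes most deterministic dynamics on a continuous space. For general classes, ordinary concentrability cannot replace that condition \citep{foster2022}.

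This work removes the restriction on the discount factor and attains the optimal exponent without restricting the dynamics. We use one fact about a replay buffer: its next states are, up to a constant, covered by its current states. Under this condition and a lower bound on the sampling density, we obtain the error
\[
n^{o(1)}\big(M^{-1/2}+n^{-1/(d+2)}\big)\qquad\text{for every }\gamma\in(0,1)\text{ and every }N .
\]
For H\"older critics the rate is $n^{-\beta/(2\beta+d)+o(1)}$, which has the exponent of $d$-dimensional regression \citep{stone1982}. In place of the regressions of MA-FQI, our estimator minimizes the largest penalized average temporal-difference (TD) error over a family of sparse regions. The second part of the paper proves that no learner has a better exponent. Our results concern samples, and we do not claim that the minimization can be done efficiently.

\section{Preliminaries \& Background}

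We fix the model in Subsection \ref{sec:games}, the critics in Subsection \ref{sec:critics}, and the estimator in Subsection \ref{sec:algo}.

\subsection{Multi-Agent Markov Games}\label{sec:games}

Each of $N$ agents has state space $\cS=[0,1]^d$ and action space $\cA=\{1,\dots,A\}$, with $A\ge2$. Let $\lambda$ be the uniform probability measure on $\cX=\cS\times\cA$. A joint state-action pair is $x=(\vs,\va)\in\cX^N$, with components $x^i=(s^i,a^i)$. The game has a measurable reward $R:\cX^N\to[-1,1]$, a transition kernel $\mathbb P$ and a discount factor $\gamma\in(0,1)$. We write
\[
H=\frac1{1-\gamma},\qquad V_f(\vs)=\max_{\va}f(\vs,\va),\qquad Tf=R+\gamma\mathbb PV_f .
\]
The optimal Q-function $Q^*$ is the unique bounded fixed point of $T$, and $V^*=V_{Q^*}$. The loss of a policy $\pi$ is $\|Q^*-Q^\pi\|_\infty$, which is at most $2H$. If $\pi$ is greedy for $f$, then the standard bound
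\begin{equation}\label{eq:greedy}
\|Q^*-Q^\pi\|_\infty\le 2\gamma H\,\|f-Q^*\|_\infty
\end{equation}
holds \citep[Lemma 5.1]{dou2022}.

As in MA-FQI, the data are independent transitions $(x_j,R_j,\vs'_j)_{j\le n}$. Here $x_j$ is drawn from a fixed distribution $\sigma$, which the learner does not know, $R_j=R(x_j)$, and $\vs_j'\sim\mathbb P(\cdot|x_j)$. The TD error of a critic $f$ on the $j$th transition is
\[
e_j(f)=f(x_j)-R_j-\gamma V_f(\vs'_j).
\]

\subsection{Value Decomposition}\label{sec:critics}

For a class $\cF$ of functions on $\cX$, let $\cF^{\oplus N}$ consist of the sums $\sum_if_i(x^i)$ with $f_i\in\cF$. Such a sum has a decentralized greedy policy, in which agent $i$ maximizes $f_i(s^i,\cdot)$.

\begin{Definition}[Function Classes]
Let $\beta>0$. The H\"older class $\cH(\beta,B)$ consists of the functions $f:\cX\to\mathbb R$ such that, for every $(z,a)\in\cX$, some polynomial $P$ of degree less than $\beta$ satisfies
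\[
|f(s,a)-P(s)|\le B\|s-z\|_\infty^\beta\qquad\text{for all }s\in\cS .
\]
The network class $\cF(B,M)$ consists of the functions
\[
f(s,a)=\sum_{l=1}^M\alpha^a_l\big(\langle\omega^a_l,s\rangle+b^a_l\big)_+,
\qquad \max_a\sum_{l=1}^M|\alpha_l^a|\big(\|\omega^a_l\|_1+|b^a_l|\big)\le B .
\]
We write $\cF(B)$ for the uniform closure of $\bigcup_M\cF(B,M)$.
\end{Definition}

The last sum is the path norm, and $\cF(B,M)$ is the class used by \citet{dou2022}. The path norm bounds the Lipschitz constant, so $\cF(B)\subseteq\cH(1,B)$.

\begin{Assumption}[Approximate Decomposition]\label{ass:real}
The learner's class satisfies $\cF\subseteq\cH(\beta,B)$ with $B\ge1$, and some $f^\circ\in\cF^{\oplus N}$ has $\|f^\circ-Q^*\|_\infty\le\app$.
\end{Assumption}

This is our only structural assumption on the game. The theorem of \citet{dou2022} is stated for a continuous additive $Q^*$. Its proof bounds a spectral norm by a sup norm, a step that we read as a regularity assumption. Some such assumption is necessary, because the lower bound of Section \ref{sec:lower} tends to infinity with $B$.

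\subsection{Sparse Residual Minimization}\label{sec:algo}

Let $h=1/\lceil n^{1/(2\beta+d)}\rceil$ and partition $\cS$ into cubes of side $h$. A \emph{cell} is a cube paired with a local action, so there are $m=Ah^{-d}$ cells. Let $r$ be the dimension of the space of polynomials in $d$ variables of degree less than $\beta$. For Lipschitz critics, these are the constants and $r=1$.

\begin{Definition}[Sparse Regions]
Let $\mathcal G$ consist of the functions $u(x)=c+\sum_iu_i(x^i)$ in which each $u_i$ is a polynomial of degree less than $\beta$ on each cell. Such a function is \emph{$k$-sparse} if it has a representation in which at most $k$ of these $Nm$ polynomials are nonzero. For $1\le k\le Nm$, let $\cE_k$ be the family of sets $\{u\ge0\}$ with $u$ $k$-sparse.
\end{Definition}

For a region $E$, let $n_E$ count the indices $j$ with $x_j\in E$, and let $\avg_E$ denote the average over those indices. Given $\delta\in(0,1)$, set
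\[
\Lambda=(r+1)\log(3nA^N)+2\log(4Nm/\delta).
\]

\begin{algorithm}[ht]
\caption{Sparse Residual Minimization}\label{alg}
\textbf{Input:} transitions $(x_j,R_j,\vs_j')_{j\le n}$, local class $\cF$, parameters $\beta,\gamma,\delta$.
\begin{algorithmic}[1]
\STATE Define
$\displaystyle L(f)=\max_{1\le k\le Nm}\ \max_{E\in\cE_k,\ n_E\ge1}\Big\{\big|\avg_Ee_j(f)\big|-H\sqrt{2k\Lambda/n_E}\Big\}$.
\STATE Choose $\hQ=\sum_i\hQ_i\in\cF^{\oplus N}$ with $L(\hQ)\le\inf_{f\in\cF^{\oplus N}}L(f)+h^\beta$.
\end{algorithmic}
\textbf{Output:} the critic $\hQ$ and its decentralized greedy policy $\hat\pi$.
\end{algorithm}

Averaging TD errors over level sets of critics is an idea of \citet{xie2021}, and a penalized maximum of local averages is familiar from multiscale testing \citep{dumbgen2001}. Here each region is charged for the number of \emph{local} cells that describe it, although it may meet far more joint cells.

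\section{Replay Distributions}

We next specify the sampling distributions that our analysis covers. Let $\sigma'=\int\mathbb P(\cdot|x)\,\sigma(dx)$ be the law of a sampled next state.

\begin{Definition}[Replay Distribution]\label{def:replay}
We call $\sigma$ a replay distribution with constants $c_\sigma>0$ and $C_\sigma<\infty$ if
\begin{itemize}
\item[(R1)] $\sigma\ge c_\sigma\lambda^N$, and
\item[(R2)] $\sigma'(F)\le C_\sigma\,\sigma(F\times\{\va\})$ for every measurable $F\subseteq\cS^N$ and every $\va\in\cA^N$.
\end{itemize}
\end{Definition}

The proof of \citet[Appendix D]{dou2022} uses (R1) and takes $\sigma$ to be a product over the agents. We drop the product condition and add (R2). Unlike the condition of \citet{xie2021}, (R2) concerns a single averaged law. It comes for free when the buffer is filled with exploratory episodes.

\begin{Proposition}\label{prop:replay}
Consider any game. Start each episode from a distribution $\pi_0$ with density at least $c_0>0$. At each step, play every joint action with conditional probability at least $\alpha>0$, and then end the episode with probability $\varrho\in(0,1)$. The normalized occupancy measure $\sigma$ of these episodes is a replay distribution with
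\[
c_\sigma=\varrho c_0\alpha A^N,\qquad C_\sigma=\frac1{(1-\varrho)\alpha}.
\]
The same holds for any mixture of such behavior policies.
\end{Proposition}

The proof is in Appendix \ref{app:replay}. The last transition of an episode is a sample from $\sigma$. With uniform play and $\varrho=1/2$, we thus get $C_\sigma=2A^N$, and $n$ independent samples cost $2n$ steps on average. The dynamics may be deterministic or discontinuous, and $\sigma$ may have atoms and correlate the agents.

\section{Convergence Analysis in Non-decomposable Games}\label{sec:upper}

Throughout this section, Assumption \ref{ass:real} holds and $\sigma$ is a replay distribution.

Condition (R2) and Jensen's inequality show that $T$ is Lipschitz in $L^q(\sigma)$ with constant $\gamma C_\sigma^{1/q}$. It is therefore a contraction for large $q$, whatever the discount factor. This observation is a relative of the stationarity argument of \citet{tsitsiklis1997} and of the $L^p$ analysis of \citet{munos2007}. It says that a wrong critic has a large Bellman residual. But the residual is an arbitrary function of the joint state, so we must also find a region on which the data can detect it.

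We first record what the data tell us about sparse regions. For $E\subseteq\cX^N$, let $E'$ be the set of states $\vs$ such that $(\vs,\va)\in E$ for some $\va$.

\begin{Lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta$, the following hold for all $1\le k\le Nm$ and $E\in\cE_k$:
\begin{align}
|\avg_Ee_j(Q^*)|&\le H\sqrt{2k\Lambda/n_E}\qquad\text{if }n_E\ge1,\label{eq:c1}\\
\sigma(E)&\le 2n_E/n+4k\Lambda/n,\label{eq:c2}\\
\tfrac1n\#\{j:\vs_j'\in E'\}&\le2C_\sigma\,\sigma(E)+4k\Lambda/n.\label{eq:c3}
\end{align}
\end{Lemma}

The next lemma is where the additive structure matters. A sum that is rarely large can be large only on account of a few local cells. For $g\in\mathcal G$, write $G(v)=\sigma(|g|\ge v)$.

\begin{Lemma}[Sparsification]\label{lem:sparse}
There is $\kappa=\kappa(d,\beta)\in(0,1]$ such that the following holds with $D=4Nm/(\kappa c_\sigma)$. For every $g\in\mathcal G$ and $\theta>0$, some $\lfloor D\,G(\theta/4)\rfloor$-sparse function $u$ satisfies $\|u-g\|_\infty\le N\theta$.
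\end{Lemma}

We want to test a critic on a level set of its error. The highest level is a poor choice: the set may have mass of order $1/m$ or less, and still take order $m$ cells to describe. We choose instead the level that attains the weak $L^q$ norm.

\begin{Lemma}[Critical Level]\label{lem:level}
Let $g\in\mathcal G$ be nonzero and let $q>1$. The function $v^qG(v)$ attains its maximum at some $t>0$, and $p=G(t)$ is positive. Moreover:
\begin{itemize}
\item[(a)] $G(v)\le p\,(t/v)^q$ for all $v>0$;
\item[(b)] $\|g\|_\infty\le9N(Dp)^{1/q}\,t$;
\item[(c)] for each $\eta\in(0,1/3]$, there is a $k$-sparse $u$ with $\|u-g\|_\infty\le\eta t$ and $1\le k\le\min\{Nm,\ Dp\,(4N/\eta)^q\}$.
\end{itemize}
\end{Lemma}

Part (a) is used on both sides of $t$. Above $t$, the tail falls so quickly that, by (R2), the errors at the next states cannot account for an error of size $t$ at the current states. Below $t$, the tail grows slowly enough that the level set has a description of length proportional to its mass $p$. Hence $p$ cancels from the penalty, however small it is.

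\begin{Lemma}[Estimation Error]\label{lem:error}
On the event of Lemma \ref{lem:conc}, for every $q\ge22H\log(16C_\sigma)$,
\begin{equation}\label{eq:error}
\|\hQ-Q^*\|_\infty\le181NHD^{1/q}\max\Big\{\app+2NBh^\beta,\ H\sqrt{(80NH)^qD\Lambda/n}\Big\},
\end{equation}
provided that the right-hand side is at most $1$.
\end{Lemma}

Combining this with \eqref{eq:greedy} gives the main result.

\begin{Theorem}[Main Theorem 1: Every Discount Factor]\label{thm:upper}
Let $\gamma\in(0,1)$ and $N\ge1$ be arbitrary. Suppose that Assumption \ref{ass:real} holds and that $\sigma$ is a replay distribution. Put $D_0=2^{d+2}NA/(\kappa c_\sigma)$. With probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies, for all $q\ge22H\log(16C_\sigma)$,
\begin{equation}\label{eq:main}
\|Q^*-Q^{\hat\pi}\|_\infty\le362NH^2(D_0n)^{1/q}\Big[\app+\Big(2NB+H\sqrt{(80NH)^qD_0\Lambda}\Big)\,n^{-\frac{\beta}{2\beta+d}}\Big].
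\end{equation}
In particular, for $n\ge n_0(N,A,d,\beta,B,\gamma,c_\sigma,C_\sigma,\delta)$,
\begin{equation}\label{eq:asym}
\|Q^*-Q^{\hat\pi}\|_\infty\le\exp\Big(2\sqrt{\log(80NH)\log n}\Big)\Big(\app+n^{-\frac\beta{2\beta+d}}\Big).
\end{equation}
\end{Theorem}

The proofs are in Appendix \ref{app:upper}. The algorithm does not use $q$, $c_\sigma$ or $C_\sigma$. When $\app=0$, its sample complexity is $\epsilon^{-(2+d/\beta)-o(1)}$, and the exponent involves neither $N$ nor $\gamma$.

For two-layer networks, take $\cF=\cF(B,M)$ and $\beta=1$. If $Q^*\in\cF(B)^{\oplus N}$, Lemma \ref{lem:width} allows $\app=5NB\sqrt{(d+1)/M}$. A loss of $\epsilon$ then takes $\epsilon^{-(d+2)-o(1)}$ samples and width $\epsilon^{-2-o(1)}$. The bound of \citet{dou2022} calls for $\epsilon^{-(2d+4)}$ samples and width $\epsilon^{-(d+2)}$.

\begin{Remark}
A product measure need not satisfy (R2), so our hypotheses and those of \citet{dou2022} are not nested. In their regime, the exponent $d+2$ follows from a routine change to their argument. Let $\sigma$ be a product satisfying (R1), let $Q^*\in\cH(1,B)^{\oplus N}$, and let $(2N-1)\gamma<1$. Given $f$, form the targets $R_j+\gamma V_f(\vs_j')$. Let $\bar Y$ be their mean, and $\bar Y_i(x^i)$ their mean over the $j$ with $x_j^i$ in the cell of $x^i$. The map $f\mapsto\sum_i\bar Y_i-(N-1)\bar Y$ is a $(2N-1)\gamma$-contraction in sup norm. Its population version sends $Q^*$ to the sum of the cell averages of its components. By the Chernoff and Hoeffding inequalities, the map moves $Q^*$ by $\widetilde O(h+(nh^d)^{-1/2})$ with high probability, so its fixed point has error $\widetilde O(n^{-1/(d+2)})$.
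\end{Remark}

\section{Lower Bound in Non-decomposable Games}\label{sec:lower}

We now show that the exponent is optimal, even for a learner that knows the reward function and observes whole trajectories. For $\gamma\ge4/5$, define
\[
q_*=\frac{N\log A}{2\log(1/\gamma)},\qquad\Gamma=\max\{1,(\gamma N)^{q_*}\}.
\]
For $\gamma<4/5$, put $\Gamma=1$.

\begin{Theorem}[Main Theorem 2: Optimality]\label{thm:lower}
There are $c=c(d,\beta)>0$ and $\epsilon_0=\epsilon_0(N,A,d,\beta,\gamma)>0$ such that the following holds for $B\ge1$, $0<\epsilon\le\epsilon_0$ and $0<\delta<1/4$. There are two games with the same reward function and with $Q^*\in\cH(\beta,B)^{\oplus N}$; if $\beta=1$, also $Q^*\in\cF(B)^{\oplus N}$. Suppose that a learner observes $n$ independent infinite trajectories with uniform initial states and uniform actions. If, in each game, it returns a stationary policy of loss at most $\epsilon$ with probability at least $1-\delta$, then
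\[
n\ge c\,\Gamma\,\frac{\gamma^4A}{N\epsilon^2}\Big(\frac{\gamma NB}{\epsilon}\Big)^{d/\beta}\log\frac1{4\delta}.
\]
\end{Theorem}

The proof is in Appendix \ref{app:lower}. It combines the usual bump perturbation \citep{stone1982} with a perturbation that grows by $1/\gamma$ along each transition, as in the linear example of \citet{amortila2020}.

One trajectory yields one sample from the replay distribution of Proposition \ref{prop:replay} with $c_\sigma=1/2$ and $C_\sigma=2A^N$. The bound therefore applies in the setting of Theorem \ref{thm:upper}. The minimax exponent is exactly $2+d/\beta$, and it is exactly $d+2$ for two-layer networks. Moreover, for $\gamma\ge4/5$, the number $q_*$ has the same order $H\log C_\sigma$ as the smallest $q$ allowed in \eqref{eq:main}. The factor $(80NH)^q$ there thus has an unavoidable counterpart $(\gamma N)^{q_*}$.

\section{Conclusion}

An additive optimal Q-function can be learned from an exploratory replay buffer with the exponent of a single-agent problem. This holds for every discount factor and arbitrary dynamics, and the exponent cannot be improved. A factor $\exp(O(\sqrt{\log n}))$ remains between our upper and lower bounds. We leave open whether it is needed, whether a computationally efficient method achieves the same rate, and whether active exploration can make the dependence on $N$ polynomial while keeping the exponent.

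\appendix

\section{Proof of Proposition \ref{prop:replay}}\label{app:replay}

Let $\sigma_l$ be the law of the state-action pair at step $l$ of an episode that is never ended. Then $\sigma=\varrho\sum_{l\ge0}(1-\varrho)^l\sigma_l$. Separating the term $l=0$ shows that the state marginal of $\sigma$ is $\varrho\pi_0+(1-\varrho)\sigma'$. Every joint action has conditional probability at least $\alpha$, so
\[
\sigma(F\times\{\va\})\ge\alpha\varrho\,\pi_0(F)+\alpha(1-\varrho)\,\sigma'(F).
\]
The first term gives (R1), since $\lambda^N(F\times\{\va\})=A^{-N}\mathrm{vol}(F)$. The second gives (R2). Both conditions are preserved under mixtures, because $\sigma'$ is linear in $\sigma$. \qed

\section{Proofs of Lemmas and Theorem in Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:conc}}

We use two classical facts. First, the sets $\{u\ge0\}$, with $u$ in a vector space of dimension $V$, have VC dimension at most $V$. By Sauer's lemma, they have at most $(\ell+1)^V$ traces on $\ell$ points.

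The second is the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron2005}. Let a family of sets have at most $S$ traces on any $2n$ points, let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $w\ge\log(4S/\delta')/n$. Then each of the inequalities
\[
P(E)-P_n(E)\le2\sqrt{wP(E)},\qquad P_n(E)-P(E)\le2\sqrt{wP_n(E)}
\]
holds for the whole family with probability at least $1-\delta'$. Since $2\sqrt{wy}\le y/2+2w$, they imply, respectively,
\begin{equation}\label{eq:vc}
P(E)\le2P_n(E)+4w,\qquad P_n(E)\le2P(E)+4w .
\end{equation}

Fix $k$. The $k$-sparse functions form a union of at most $(Nm)^k$ vector spaces of dimension at most $kr+1$. The trace of $E'$ on $2n$ states is determined by the trace of $E$ on the corresponding $2nA^N$ state-action pairs. Hence both $\cE_k$ and $\{E':E\in\cE_k\}$ have at most
\[
S_k=(Nm)^k(3nA^N)^{k(r+1)}
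\]
traces on $2n$ points. With $\delta'=\delta/(3Nm)$, the definition of $\Lambda$ gives $k\Lambda\ge\log(4S_k/\delta')$.

Condition on $x_1,\dots,x_n$. The variables $e_j(Q^*)$ are independent and, by the Bellman equation, have mean zero. Each lies in an interval of length $2H$. For a fixed trace, Hoeffding's inequality shows that \eqref{eq:c1} fails with probability at most $2e^{-k\Lambda}$. The union over traces has probability at most $\delta'$.

The first inequality in \eqref{eq:vc}, with $P=\sigma$ and $w=k\Lambda/n$, is \eqref{eq:c2}. For \eqref{eq:c3}, let $E_{\va}=\{\vs:(\vs,\va)\in E\}$. By (R2),
\[
\sigma'(E')\le\sum_{\va}\sigma'(E_{\va})\le C_\sigma\sum_{\va}\sigma(E_{\va}\times\{\va\})=C_\sigma\,\sigma(E).
\]
Now apply the second inequality in \eqref{eq:vc} with $P=\sigma'$. A union bound over the three statements and the $Nm$ values of $k$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}

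By equivalence of norms, a polynomial $P$ of degree less than $\beta$ on the unit cube has Lipschitz constant at most $K\|P\|_\infty$ in the $\ell_\infty$ metric, where $K=K(d,\beta)\ge1$. Thus $|P|\ge\|P\|_\infty/2$ on a subcube of side $1/(2K)$ with a corner at a maximizer of $|P|$. Put $\kappa=(2K)^{-d}$. After rescaling, a polynomial on a cell is at least half its supremum, in absolute value, on a fraction at least $\kappa$ of that cell.

Write $g=c+\sum_ig_i(x^i)$, where each $g_i$ has median zero under $\lambda$. Draw $x\sim\lambda^N$, and obtain $\tilde x$ by redrawing its $i$th component. Given $x$ with $|g_i(x^i)|\ge\theta/2$, the value $g_i(\tilde x^i)$ is zero or of the opposite sign with probability at least $1/2$. In that case $|g(x)-g(\tilde x)|\ge\theta/2$, so $|g(x)|$ or $|g(\tilde x)|$ is at least $\theta/4$. With (R1), this gives
\[
\lambda(|g_i|\ge\theta/2)\le4\lambda^N(|g|\ge\theta/4)\le4G(\theta/4)/c_\sigma .
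\]

Call a cell active for agent $i$ if the supremum of $|g_i|$ on it exceeds $\theta$. Each active cell contributes at least $\kappa/m$ to the left-hand side. Summing over the agents, there are at most $D\,G(\theta/4)$ active pairs. Define $u$ by keeping $c$ and setting each $g_i$ to zero on its inactive cells. This changes each of the $N$ summands by at most $\theta$. \qed

\subsection{Proof of Lemma \ref{lem:level}}

The function $G$ is nonincreasing and left-continuous, and it vanishes beyond $\|g\|_\infty$. It is positive for small $v>0$, by (R1) and because a nonzero piecewise polynomial is nonzero on a set of positive measure. Hence $v^qG(v)$ is upper semicontinuous and has a positive maximum at some $t\in(0,\|g\|_\infty]$. Part (a) restates maximality.

For (b), take any $\theta>4(Dp)^{1/q}t$. By (a), $D\,G(\theta/4)<1$. Lemma \ref{lem:sparse} then shows that $g$ is within $N\theta$ of a constant. Since $D\ge1$, we also have $G(\theta/4)<1$, so $|g|<\theta/4$ at some point. Therefore $\|g\|_\infty\le(2N+1/4)\theta$. Let $\theta$ decrease to $4(Dp)^{1/q}t$, and use $8N+1\le9N$.

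For (c), apply Lemma \ref{lem:sparse} with $\theta=\eta t/N$. By (a), the number of nonzero pieces of $u$ is at most $Dp(4N/\eta)^q$, and it is at most $Nm$ in any case. Part (b) and $t\le\|g\|_\infty$ give $Dp(9N)^q\ge1$, so both bounds are at least $1$. Take $k$ to be the number of nonzero pieces, or $1$ if there are none. \qed

\subsection{Proof of Lemma \ref{lem:error}}

Set
\[
\Delta=\hQ-Q^*,\qquad \xi=\app+2NBh^\beta,\qquad \eta=\frac1{20H},\qquad Z=\frac{(80NH)^qD\Lambda}n .
\]
The right-hand side of \eqref{eq:error} is at most $1$, and so
\begin{equation}\label{eq:Z}
Z\le(181NH^2D^{1/q})^{-2}\le\frac1{6400NHD^{1/q}} .
\end{equation}

\paragraph{Step 1 (Constraints on the Output).}
By \eqref{eq:c1}, $L(Q^*)\le0$. The map $L$ is $2$-Lipschitz in sup norm. Hence
\[
L(\hQ)\le L(f^\circ)+h^\beta\le2\app+h^\beta\le2\xi .
\]
Subtracting the TD errors of $Q^*$ from those of $\hQ$, we find that every $E\in\cE_k$ with $n_E\ge1$ satisfies
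\begin{equation}\label{eq:test}
\Big|\avg_E\big[\Delta(x_j)-\gamma(V_{\hQ}-V^*)(\vs_j')\big]\Big|\le2\xi+2H\sqrt{2k\Lambda/n_E}.
\end{equation}
These bounds hold for all regions at once, so we may choose a region that depends on $\hQ$.

\paragraph{Step 2 (Choice of a Region).}
Each local component of $\hQ$ and of $f^\circ$ is within $Bh^\beta$ of a polynomial on each cell. Hence some $g\in\mathcal G$ has $\|g-\Delta\|_\infty\le\xi$. If $g=0$, we are done. Otherwise, take $t,p,u,k$ from Lemma \ref{lem:level}. Since $4N/\eta=80NH$, part (c) gives
\begin{equation}\label{eq:k}
k\Lambda/n\le pZ .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\eta t\le\max\{\xi,H\sqrt Z\}.
\end{equation}
To prove this, we may assume that $\xi\le\eta t$. Then $\|u-\Delta\|_\infty\le2\eta t$.

Choose a sign $\varsigma\in\{-1,1\}$ with $\sigma(\varsigma g\ge t)\ge p/2$, and let
\[
E=\{\varsigma u\ge(1-\eta)t\}\in\cE_k .
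\]
This set contains $\{\varsigma g\ge t\}$. By \eqref{eq:c2}, \eqref{eq:k} and \eqref{eq:Z},
\begin{equation}\label{eq:nE}
n_E/n\ge p/4-2pZ\ge p/8 .
\end{equation}
On $E$ we have $\varsigma\Delta\ge(1-3\eta)t$, and therefore
\begin{equation}\label{eq:now}
\avg_E\varsigma\Delta(x_j)\ge(1-3\eta)t .
\end{equation}

\paragraph{Step 3 (Errors at the Next States).}
Let $U(\vs)=\max_{\va}\varsigma u(\vs,\va)$. For either sign,
\begin{equation}\label{eq:U}
\varsigma(V_{\hQ}-V^*)(\vs)\le\max_{\va}\varsigma\Delta(\vs,\va)\le U(\vs)+2\eta t .
\end{equation}
For $v>\eta t$, the region $E_v=\{\varsigma u\ge v\}$ belongs to $\cE_k$. It satisfies $E_v'=\{U\ge v\}$ and $\sigma(E_v)\le G(v-\eta t)$. By \eqref{eq:c3}, \eqref{eq:k} and Lemma \ref{lem:level}(a),
\[
\frac1n\#\{j:U(\vs'_j)\ge v\}\le2C_\sigma p\Big(\frac t{v-\eta t}\Big)^q+4pZ .
\]
By Lemma \ref{lem:level}(b), $U\le\|g\|_\infty+\eta t\le10ND^{1/q}t$. Integrating over $v$ from $(1+2\eta)t$ to $10ND^{1/q}t$ gives
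\[
\frac1n\sum_{j=1}^n\big(U(\vs_j')-(1+2\eta)t\big)_+\le pt\left[\frac{2C_\sigma(1+\eta)^{1-q}}{q-1}+40ND^{1/q}Z\right].
\]

We have $\log(1+\eta)\ge\eta/(1+\eta)\ge1/(21H)$ and $q-1\ge21H\log(16C_\sigma)$. Also $C_\sigma\ge1$, by (R2) with $F=\cS^N$. It follows that $(1+\eta)^{q-1}\ge16C_\sigma$ and $q-1\ge1/\eta$. The first term in brackets is thus at most $\eta/8$. By \eqref{eq:Z}, so is the second. Using \eqref{eq:nE},
\[
\avg_EU(\vs_j')\le(1+2\eta)t+\frac8p\cdot\frac{\eta pt}4=(1+4\eta)t .
\]
Together with \eqref{eq:U}, this yields
\begin{equation}\label{eq:next}
\avg_E\varsigma(V_{\hQ}-V^*)(\vs_j')\le(1+6\eta)t .
\end{equation}

\paragraph{Step 4 (Comparison).}
Recall that $1-\gamma=20\eta$. By \eqref{eq:now} and \eqref{eq:next}, the left-hand side of \eqref{eq:test} is at least
\[
(1-3\eta)t-\gamma(1+6\eta)t\ge11\eta t .
\]
By \eqref{eq:k} and \eqref{eq:nE}, $k\Lambda/n_E\le8Z$. The right-hand side of \eqref{eq:test} is therefore at most $2\eta t+8H\sqrt Z$. Hence $9\eta t\le8H\sqrt Z$, which proves \eqref{eq:claim}. Finally, by Lemma \ref{lem:level}(b),
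\[
\|\Delta\|_\infty\le\xi+9ND^{1/q}t\le181NHD^{1/q}\max\{\xi,H\sqrt Z\}.
\]
This is \eqref{eq:error}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Work on the event of Lemma \ref{lem:conc}, and let $\varepsilon_q$ be the right-hand side of \eqref{eq:error}. The loss of $\hat\pi$ is at most $2H\varepsilon_q$. If $\varepsilon_q\le1$, this follows from Lemma \ref{lem:error} and \eqref{eq:greedy}. Otherwise it holds because every loss is at most $2H$. Our choice of $h$ gives
\[
h^\beta\le n^{-\frac\beta{2\beta+d}},\qquad D\le D_0n^{\frac d{2\beta+d}}\le D_0n,\qquad\sqrt{D/n}\le\sqrt{D_0}\,n^{-\frac\beta{2\beta+d}},
\]
and \eqref{eq:main} follows.

For \eqref{eq:asym}, take $q=\sqrt{2\log n/\log(80NH)}$, which is allowed for large $n$. Then
\[
n^{1/q}(80NH)^{q/2}=\exp\Big(\sqrt{2\log(80NH)\log n}\Big).
\]
The remaining factors are $O(\sqrt{\log n})$. For large $n$, they are absorbed when $\sqrt2$ is replaced by $2$. \qed

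\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Step 1 (Two Critics).}
Take $\psi$ and $c_1$ from Lemma \ref{lem:bump}. In this appendix, define $\tau$ and a new width $h$ by
\[
\tau=\frac{9\epsilon}{\gamma N}=\frac{c_1Bh^\beta}4,\qquad\text{and put}\qquad\mu=\frac{2N(2h)^d}A .
\]
Choose $\epsilon_0$ so small that $h\le1/8$, $\mu\le1/\Gamma$ and $18\epsilon/\gamma^2\le1/8$ for all $B\ge1$ and $\epsilon\le\epsilon_0$.

Let $z=(\frac14,\dots,\frac14)$ and $z'=(\frac34,\dots,\frac34)$, and put $\phi=\psi((\cdot-z)/h)$ and $\chi=\psi((\cdot-z')/h)$. These bumps have disjoint supports and vanish at the corners of $\cS$. For $\nu\in\{0,1\}$, let $Q_\nu(x)=\sum_if_\nu(x^i)$, where
\[
f_\nu(s,a)=\frac{s_1}{2N}+\nu\tau\,(\phi+\chi)(s)\,\mathbf 1\{a=1\}+\frac\tau2\,\chi(s)\,\mathbf 1\{a\ne1\}
\]
and $s_1$ is the first coordinate of $s$. The linear term has H\"older constant and path norm at most $1/2$. For each action there are at most two bumps, each contributing at most $B/4$. Thus $f_\nu\in\cH(\beta,B)$, and $f_\nu\in\cF(B)$ when $\beta=1$.

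Write $V_\nu=V_{Q_\nu}$ and
\[
y(x)=\frac1{\gamma N}\sum_i(\phi+\chi)(s^i)\,\mathbf 1\{a^i=1\}\in[0,1/\gamma].
\]
Then
\[
Q_1-Q_0=\gamma N\tau y,\qquad(V_1-V_0)(\vs)=\tau\sum_i(\phi+\chi/2)(s^i).
\]

\paragraph{Step 2 (Two Games).}
In each transition, all agents move to a common point of $\cS$. The kernel $\mathbb P_\nu$ chooses this point as follows.
\begin{itemize}
\item If $y(x)\le1$, it is the first point at which $\phi$ equals $y(x)$ on the segment from $z$ to $z+(h,0,\dots,0)$. Such a point exists by continuity, and $\chi$ vanishes there.
\item If $y(x)>1$, it is $z'$, $(1,\dots,1)$ or $(0,\dots,0)$, with probabilities $\frac12$, $\frac14+\nu\zeta(x)$ and $\frac14-\nu\zeta(x)$. Here $\zeta(x)=2N\tau(y(x)-\frac14)$, so that $0<\zeta(x)\le18\epsilon/\gamma^2\le1/8$.
\end{itemize}
In the first case, $\mathbb P_1V_1-\mathbb P_0V_0=N\tau y$. In the second, it equals $N\tau/4+\zeta/2$, which is again $N\tau y$. We can therefore define a common reward
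\[
R=Q_0-\gamma\mathbb P_0V_0=Q_1-\gamma\mathbb P_1V_1 .
\]
Since $0\le Q_0\le1$, we have $|R|\le1$. The function $Q_\nu$ solves the Bellman equation of game $\nu$, so it is the optimal Q-function of that game.

\paragraph{Step 3 (Separation).}
Let $w$ be the expected number of agents that play action $1$ under a policy $\pi$ when all are at $z'$. Since $Q^\pi\le Q^*$, the value of $V^*-V^\pi$ at this state is at least $w\tau/2$ in game $0$, and at least $(N-w)\tau/2$ in game $1$. Consider the pair $x$ in which all agents are at $z$ and play $1$. It has $y(x)=1/\gamma>1$, so it leads to that state with probability $1/2$. The losses of $\pi$ in the two games thus sum to at least $\gamma N\tau/4>2\epsilon$. No policy has loss at most $\epsilon$ in both.

\paragraph{Step 4 (Informative Transitions).}
Let $y_l$ be the value of $y$ at step $l$ of a trajectory. The games differ only at steps with $y_l>1$. We claim that, in either game,
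\begin{equation}\label{eq:hit}
\Pr(y_l>1\text{ for some }l)\le2\mu/\Gamma .
\end{equation}
If $y_l\le1$, then $y_{l+1}=y_lX/(\gamma N)$, where $X\sim\mathrm{Bin}(N,1/A)$ is independent of the past. In particular, $0$ is absorbing. Let $J$ count the agents that start in the support of a bump and play action $1$. Then
\[
y_0\le J/(\gamma N),\qquad\Pr(J\ge1)\le\mu,\qquad\Pr(J\ge2)\le\mu^2 .
\]
This proves \eqref{eq:hit} when $\Gamma=1$.

Suppose that $\Gamma>1$. Then $\gamma\ge4/5$, so $q_*/N\ge2\log A$. Using $v\le e^{v-1}$,
\[
\E(X/N)^{q_*}\le\Big(\frac1A+\Big(1-\frac1A\Big)e^{-q_*/N}\Big)^N\le\Big(\frac5{4A}\Big)^N\le A^{-N/2}=\gamma^{q_*}.
\]
Hence $y_l^{q_*}$, stopped when it first exceeds $1$, is a nonnegative supermartingale. On the event $J=1$, it starts at no more than $1/\Gamma$. The maximal inequality bounds the probability in \eqref{eq:hit} by $\mu/\Gamma+\mu^2\le2\mu/\Gamma$, as claimed.

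After each step with $y_l>1$, the agents move to a corner with probability $1/2$, and $y$ is then zero forever. The expected number of such steps in a trajectory is therefore at most $4\mu/\Gamma$.

\paragraph{Step 5 (Testing).}
When $y(x)>1$, bounding the relative entropy by the chi-square divergence gives
\[
\mathrm{KL}\big(\mathbb P_1(\cdot|x)\,\|\,\mathbb P_0(\cdot|x)\big)\le8\zeta(x)^2 .
\]
By the chain rule, the laws $\mathsf P_1$ and $\mathsf P_0$ of the data satisfy
\[
\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\frac{32n\mu}\Gamma\Big(\frac{18\epsilon}{\gamma^2}\Big)^2 .
\]
The Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore2020} states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL}(\mathsf P_1\|\mathsf P_0))$. By Step 3, the learner yields a test whose error probabilities are both at most $\delta$. Hence $\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\ge\log(1/(4\delta))$. Substituting the definition of $\mu$ and $h^{-d}=(c_1\gamma NB/(36\epsilon))^{d/\beta}$ proves the theorem. \qed

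\section{Two Facts on 2-layer ReLU Networks}

Both facts are standard, and we prove them in the form used above. The first is the sampling argument of Maurey and \citet{barron1993}. The second is the scaling property in \citet{ongie2020}.

\begin{Lemma}\label{lem:width}
Every $f\in\cF(B)$ is within $5B\sqrt{(d+1)/M}$ of a member of $\cF(B,M)$ in sup norm.
\end{Lemma}

\begin{proof}
It suffices to treat a finite network and one action, with $4$ in place of $5$. By homogeneity, $f(s)=B\,\E[\varsigma(\langle\omega,s\rangle+b)_+]$ for a random triple with $\varsigma=\pm1$ and $\|(\omega,b)\|_1\le1$. Averaging $M$ independent copies gives a network of path norm at most $B$. Let $\iota_1,\dots,\iota_M$ be independent uniform signs. Symmetrization and the contraction inequality each cost a factor $2$, so the expected uniform error is at most
\[
\frac{4B}M\,\E\Big\|\sum_{l=1}^M\iota_l(\omega_l,b_l)\Big\|_1\le4B\sqrt{\frac{d+1}M}.\qedhere
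\]
\end{proof}

\begin{Lemma}\label{lem:bump}
Fix a smooth radial function $\psi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. There is $c_1=c_1(d,\beta)>0$ such that, for all $z\in\cS$ and $h\in(0,1]$, the function $c_1h^\beta\psi((\cdot-z)/h)$ belongs to $\cH(\beta,1)$. When $\beta=1$, it also belongs to $\cF(1)$.
\end{Lemma}

\begin{proof}
Let $\ell=\lceil\beta\rceil-1$. At displacement $v$ from any base point, the degree-$\ell$ Taylor remainder of $\psi$ is $O(\min\{\|v\|^\ell,\|v\|^{\ell+1}\})=O(\|v\|^\beta)$. Rescaling gives the first claim.

For the second, let $\omega$ be uniform on the unit sphere. Fourier inversion in polar coordinates gives $\psi(v)=\E\,\varphi(\langle\omega,v\rangle)$, where
\[
\varphi(t)=c_d\int_{\mathbb R}|\rho|^{d-1}\,\widehat\psi(\rho,0,\dots,0)\,e^{\mathrm i\rho t}\,d\rho .
\]
The function $\varphi$ is real and smooth, and both $\varphi$ and $\varphi'$ are bounded. The function $|\rho|^{d+1}\widehat\psi(\rho,0,\dots,0)$ and its derivative are square integrable. By Plancherel's theorem $(1+|t|)\varphi''\in L^2$, and so $\varphi''\in L^1$.

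Let $\Phi(t)=h\varphi(t/h)$. For $|t|\le\sqrt d$, Taylor's formula reads
\[
\Phi(t)=\Phi(-\sqrt d)+\Phi'(-\sqrt d)\,(t+\sqrt d)_++\int_{-\sqrt d}^{\sqrt d}\Phi''(b)\,(t-b)_+\,db .
\]
Substitute $t=\langle\omega,s-z\rangle$ and average over $\omega$. This writes $h\psi((s-z)/h)$ as an integral of neurons with total path norm at most
\[
\|\varphi\|_\infty+3\sqrt d\,\big(\|\varphi'\|_\infty+\|\varphi''\|_{L^1}\big),
\]
which does not depend on $h$ or $z$. The neuron parameters lie in a compact set. Discretizing the integral therefore gives finite networks that obey the same bound and converge uniformly.
\end{proof}

\end{document}
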